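\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Radon}{\mathcal{A}}
\newcommand{\Dom}{\mathfrak{B}}
\newcommand{\Cov}{\mathfrak{S}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Prof}{\mathcal{P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
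\DeclareMathOperator{\EWF}{EWF}
\DeclareMathOperator{\KL}{KL}

\title{Invisible Edges Are Visible on Average:\\
Optimal Wavefront Set Extraction from Incomplete Tomographic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tomography with incomplete data, an edge is called invisible if no measured line is tangent to it. In the worst case, such an edge can be located only with an error that is logarithmic in the noise level. We prove that this instability disappears on average. If the two sides of the edge carry Gaussian textures of Mat\'ern type, then its position and normal can be recovered at a polynomial rate wherever a measured line crosses it. This holds for every open set of lines, in particular for arbitrarily small angular ranges, and even if both textures have the same law. For edges that are more than one derivative smoother than the textures, we determine the optimal rate, including its logarithmic factor. In the same model, the image itself can be reconstructed at best at a logarithmic rate.
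\end{abstract}

\par\medskip\noindent
\textbf{Keywords:} Inverse problems, limited-angle tomography, wavefront set, Gaussian random fields, minimax rates.
\par\smallskip\noindent
\textbf{Mathematics Subject Classification:} 44A12, 35A18, 62G20, 60G60.

\section{Introduction}\label{sec:intro}

In x-ray tomography, an image is inferred from noisy integrals along a set of lines. This set is often incomplete. The directions may be confined to an interval, as in \emph{limited-angle tomography}, or the lines may have to avoid an obstacle or pass through a region of interest.

Microlocal analysis describes what is lost. An edge of the image is \emph{visible} where a measured line is tangent to it, and \emph{invisible} elsewhere \cite{Quinto}. Invisible edges cause no singularity in the data, and their recovery is regarded as severely ill-posed.

Andrade-Loarca, Kutyniok, \"Oktem and Petersen \cite{AKOP} treat the extraction of all edges and their normals, that is, of the \emph{wavefront set}, as a supervised learning task on random cartoon functions. They observe that their network also recovers invisible edges reasonably well. This raises a question that does not depend on any architecture. Do the data determine these edges stably, or can a learned method only draw a plausible curve between the visible ones? The classical instability results do not answer it. They concern the worst image in a class, whereas supervised learning concerns a typical image from a distribution.

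\subsection{Main contributions}\label{subsec:main}

We answer this question for random cartoon functions with Gaussian textures. The image equals one Mat\'ern field of smoothness $\alpha>0$ inside an unknown domain and another one outside. The boundary of the domain is an arbitrary $C^\beta$ curve, or a union of such curves, with $\beta>1$. We observe one sinogram on an arbitrary open set of lines, in white noise of level $\eps$. The results are collected in Table~\ref{tab:rates}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\textbf{Task} & \textbf{Setting} & \textbf{Optimal error} & \textbf{Theorem}\\ \hline
Edge position & worst case, smooth background & $\gtrsim(\log\frac1\eps)^{-C}$ & \ref{thm:worst}\\
Image in $L^2$ & random textures & $\gtrsim(\log\frac1\eps)^{-\alpha}$ & \ref{thm:image}\\ \hline
Edge position & random textures, all $\alpha,\beta$ & $\lesssim\eps^{2/(2\alpha+3)}$ & \ref{thm:upper}\\
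Edge position & random textures, $\beta>\alpha+1$ & $\asymp(\eps^{6/(2\alpha+3)}\log\frac1\eps)^{\beta/(2\beta+1)}$ & \ref{thm:upper}, \ref{thm:lower}\\
Wavefront set & random textures, $\beta>\alpha+1$ & $\asymp(\eps^{6/(2\alpha+3)}\log\frac1\eps)^{(\beta-1)/(2\beta+1)}$ & \ref{thm:upper}, \ref{thm:lower}\\ \hline
\end{tabular}
\caption{Rates in the presence of invisible directions. Errors of edges and wavefront sets are measured in the Hausdorff distance, so they include every invisible point.}
\label{tab:rates}
\end{table}

There are three conclusions. First, for a typical image the tangency condition is replaced by a crossing condition: an edge can be recovered at a polynomial rate as soon as measured lines pass through it. Second, the optimal exponent does not depend on the set of lines. It is the same whether one degree is missing or one degree is measured. Third, wavefront set extraction is exponentially better conditioned than reconstruction, for the same data and the same distribution of images.

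The information is carried by correlations. A texture has oscillations in all directions, and some of them are visible. These oscillations lose coherence across an edge, whatever the direction of the edge. We detect the loss with quadratic statistics of localised filtered back-projections. The two sides need not differ in mean, variance or spectrum. No part of the edge needs to be visible, and the edge is not assumed to lie in a finite-dimensional family.

\subsection{Outline of the paper}

Section~\ref{sec:model} introduces the data and the image model. Section~\ref{sec:micro} analyses the trace that an edge leaves in the covariance of the data. Section~\ref{sec:algorithm} turns this analysis into an estimator and proves the upper bounds. Section~\ref{sec:lower} contains the three lower bounds, and Section~\ref{sec:interpretation} discusses the scope of the results. Standard tools are stated in Appendix~\ref{app:tools}.

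\subsection{Related work}

\subsubsection{Deterministic theory}
The severe ill-posedness of the limited-angle problem was quantified by Davison \cite{Davison}, and the visible singularities were characterised by Quinto \cite{Quinto}. See \cite{CDR} for logarithmic stability estimates and \cite{KRS} for general instability mechanisms. Our two logarithmic lower bounds are in this tradition and are included for comparison. Stronger estimates are known under rigid assumptions, for instance for convex bodies of constant density \cite{DLPV} or unknowns on finite-dimensional manifolds \cite{AAS}. These assumptions exclude an unknown infinite-dimensional background, which is what can hide an edge.

\subsubsection{Recovery of invisible singularities}
Invisible singularities are learned from examples in \cite{Bubba,AKOP,Rautio}. The method of \cite{TILT} encloses them in neighbourhoods obtained by continuing the visible edges. Wang and Zhong \cite{WZ} prove that frequencies in a slightly enlarged cone can be recovered stably for images whose $L^2$ norm is controlled by a negative Sobolev norm. To our knowledge, no polynomial rate was known for invisible edges in an unknown infinite-dimensional background of finite smoothness.

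\subsubsection{Statistical estimation of edges}
The minimax theory of edge estimation is developed in \cite{KT}. Indirect observations are treated in \cite{CD} for the complete Radon transform and in \cite{GTZ} for convolutions, the latter by means of probe functionals. Tests for edges in noisy tomographic reconstructions are studied in \cite{AKW}. A Bayesian method for inclusion boundaries, with a well-posedness theory and limited-angle experiments, is given in \cite{ADH}. Tiepner and Trottner \cite{TT} use local quadratic statistics to estimate an interface at which the diffusivity of a stochastic heat equation jumps. Our construction of an estimator from pairwise tests follows an idea of Le Cam \cite{LeCam} and Birg\'e \cite{Birge}.

\subsubsection{Randomness as a source of information}
That random texture reveals depth has been known since the stereograms of Julesz \cite{Julesz}, and it underlies the profiling of atmospheric turbulence \cite{HKLR}. The closest mathematical precedent is the work of Lassas, P\"aiv\"arinta and Saksman \cite{LPS}, who recover the local strength of a random potential from the scattering data of one realisation. In our setting the local strength can be constant, and the edge is located more finely than the shortest wavelength of the texture that rises above the noise.

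\section{Tomographic imaging of random cartoon functions}\label{sec:model}

We write $D(x,r)$ for the closed disc, $\jb{y}=(1+|y|^2)^{1/2}$, and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

\subsection{The Radon transform with incomplete data}

Let $\omega(\theta)=(\cos\theta,\sin\theta)$. The Radon transform $\Radon f(s,\theta)$ is the integral of $f$ over the line $x\cdot\omega(\theta)=s$. The manifold of lines carries the measure $ds\,d\theta$ on $\R\times[0,\pi)$. By the Fourier slice theorem \cite{Natterer}, a compactly supported $f\in L^2$ and a Schwartz function $\varphi$ satisfy $\int f\varphi=\int \Radon f\, w_\varphi$, where
\begin{equation}\label{eq:dual}
w_\varphi(s,\theta)=\frac1{(2\pi)^2}\int_\R|\sigma|\,\hat\varphi(\sigma\omega(\theta))e^{i\sigma s}d\sigma,
\qquad
\|w_\varphi\|_2^2=\frac1{(2\pi)^3}\int|\xi||\hat\varphi(\xi)|^2d\xi .
\end{equation}
Fix an open set $\Xi$ of lines. The data are
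\begin{equation}\label{eq:data}
g(w)=\int_\Xi \Radon f\,w+\eps W(w),\qquad w\in L^2(\Xi),
\end{equation}
where $W$ is Gaussian white noise independent of $f$, extended linearly to complex $w$.

We also fix a compact set $K\subset D(0,1)$, on which edges are to be recovered, and assume throughout that
\begin{equation}\label{eq:cover}
\text{every point of $K$ lies on a line of $\Xi$.}
\end{equation}
For limited-angle and region-of-interest data, we may take $K=D(0,1)$. Such a condition is needed, since changes in a region that no line meets do not affect the data.

\subsection{Random cartoon functions}

Fix $\alpha>0$, $\beta>1$ and a large constant $L$, and put $m=\lceil\beta\rceil-1$. The $C^\beta$ norm controls the derivatives up to order $m$ and the H\"older seminorm of order $\beta-m$ of the last one.

\begin{definition}[Domains]
The class $\Dom$ consists of the non-empty open sets $B\subset D(0,1)$ with the following property. Every $x\in\partial B$ is the origin of Cartesian coordinates $(t,u)$ in which $B$ coincides on $(-1/L,1/L)^2$ with $\{u<h(t)\}$, where $h(0)=h'(0)=0$ and $\|h\|_{C^\beta}\le L$. The \emph{edge wavefront set} is
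\[
\EWF(B)=\{(x,\xi)\in\partial B\times\mathbb S^1:\ \xi\text{ is normal to }\partial B\text{ at }x\}.
\]
\end{definition}

For a $C^\infty$ boundary, $\EWF(B)$ is the wavefront set of $\one_B$. It is the continuum version of the label used in \cite{AKOP}.

\begin{definition}[Random cartoon function]
Let $\Cov$ be the compact set of real positive semidefinite matrices $\Sigma=(\Sigma_{ij})_{i,j\in\{0,1\}}$ with
\[
\operatorname{tr}\Sigma\le L,\qquad \tau(\Sigma)\coloneqq\Sigma_{00}+\Sigma_{11}-2\Sigma_{01}\ge1/L .
\]
For $\Sigma\in\Cov$, let $(G_0,G_1)$ be a centred real Gaussian field with
\[
\E\,G_i(x)G_j(y)=\frac{\Sigma_{ij}}{(2\pi)^2}\int\jb{\xi}^{-2\alpha-2}e^{i\xi\cdot(x-y)}d\xi .
\]
Fix $\chi\in C_c^\infty(\R^2)$ equal to $1$ on $D(0,2)$. The \emph{random cartoon function} with parameter $(B,\Sigma)\in\Dom\times\Cov$ is
\[
f=\chi\,(G_1\one_B+G_0\one_{B^c}).
\]
\end{definition}

The textures $G_j$ are H\"older continuous of every order below $\alpha$. The condition on $\tau$ says only that the jump $G_1-G_0$ is non-degenerate. For $\Sigma=I$, the two textures are independent copies of the same field. The form $f_0+f_1\one_B$ with independent fields $f_0,f_1$ is also included. Deterministic grey values are added in Corollary~\ref{cor:means}. Both $B$ and $\Sigma$ are unknown, while $\alpha,\beta,L$ and $\eps$ are known.

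\subsection{Loss and scales}

For closed subsets $E,E'$ of $\R^2$ or of $\R^2\times\mathbb S^1$, let $d_K(E,E')$ be the infimum of all $r$ such that every point of either set whose position lies in $K$ is within distance $r$ of the other set. If all positions lie in $K$, this is the Hausdorff distance. We use the scales
\begin{equation}\label{eq:scales}
\lambda=\eps^{-2/(2\alpha+3)},\qquad
\ell=\Bigl(\frac{\log\lambda}{\lambda^3}\Bigr)^{1/(2\beta+1)},\qquad
\delta=\ell^\beta,\qquad n=\lambda\ell,\qquad \eta=\lambda\delta .
\end{equation}
At frequency $\lambda$, the texture and the noise have the same size. An arc of length $\ell$ contains about $n$ wavelengths and is within $O(\delta)$ of a polynomial arc. Since $\beta>1$,
\begin{equation}\label{eq:relations}
\eta^2=\frac{\log\lambda}{n},\qquad \lambda^{c}\le n\le\lambda,\qquad \lambda^{-1/2}\le\eta\le\lambda^{-c}.
\end{equation}
Throughout, $\eps$ is sufficiently small. The constants $c,C>0$ do not depend on $\eps$ and, in Sections~\ref{sec:micro} and \ref{sec:algorithm}, not on $(B,\Sigma)$. We write $O(\lambda^{-\infty})$ for a quantity that is $O(\lambda^{-M})$ for every $M$, and $\|Z\|_\E=(\E|Z|^2)^{1/2}$.

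\section{Microlocal analysis of a textured edge}\label{sec:micro}

\subsection{Overview of approach}

We probe the image with wave packets of size $1/\lambda$ that oscillate in a visible direction different from the normal of the edge. If a straight edge is moved by $d/\lambda$, the covariance of two suitable probes changes by at least $c\min\{|d|,1\}$. Averaging over $n$ probes along an arc then detects a displacement $d$ of order $\eta$.

The main obstacle is the low-frequency part of the texture. It is larger than the part at frequency $\lambda$ by a factor $\lambda^\alpha$, and the roughness of the edge transfers it to visible frequencies. We suppress it by multiplying a probe with a polynomial that vanishes to high order on the candidate edges. This multiplication does not enlarge the Fourier support, so the probe remains computable from the data.

\subsection{Probing the data}

The union of the lines in $\Xi$ is open. Hence there is $r_0\in(0,1/4)$ such that the closed neighbourhoods $K_1$ and $K_2$ of $K$ of radii $r_0$ and $2r_0$ also satisfy \eqref{eq:cover}. By compactness, each point of $K_2$ has an arc of measured directions of fixed length, valid on a disc of fixed radius. We can therefore fix $\rho\in(0,1/4)$ with the following property. For each $x\in K_2$ and each orthonormal frame, with axes labelled $T$ and $U$, there is a unit vector $e=(e_T,e_U)$ such that
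\begin{equation}\label{eq:e}
|e_T|\ge3\rho,\quad\text{and every line that meets $D(x,\rho)$ and has a normal vector in $D(e,\rho)$ lies in $\Xi$.}
\end{equation}

Let $Y=(T,U)$ denote the coordinates of $\lambda(y-x)$ in this frame. We use the same symbol for a set in the variables $y$ and $Y$. A \emph{probe} at $x$ is a Schwartz function $\Theta(Y)$ with $\supp\hat\Theta\subset D(e,\rho)$. All probes below belong to one bounded subset of the Schwartz space. We put
\[
Z(\Theta)=g(w_\varphi|_\Xi),\qquad\text{where }\varphi(y)=\lambda^{\alpha+2}\Theta(Y).
\]
The rescaled fields $F_j(Y)=\lambda^\alpha G_j(y)$ have spectral density $\Sigma\,(\mu^2+|\xi|^2)^{-\alpha-1}$ with $\mu=1/\lambda$. Split them into independent parts $F_j^{\mathrm{lo}}$ and $F_j^{\mathrm{hi}}$ with spectra in $|\xi|\le\rho$ and $|\xi|>\rho$. This splitting does not depend on $x$ or on the frame. Define
\begin{align*}
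X(\Theta)&=\int\Theta\,(F_1^{\mathrm{hi}}\one_B+F_0^{\mathrm{hi}}\one_{B^c})\,dY+\eps W(w_\varphi|_\Xi),\\
V(\Theta)&=\int\Theta\,(F_1^{\mathrm{lo}}\one_B+F_0^{\mathrm{lo}}\one_{B^c})\,dY .
\end{align*}
The family of all $X(\Theta)$ is independent of the family of all $V(\Theta)$. The spectral density of $F_j^{\mathrm{hi}}$ is uniformly bounded and has uniformly bounded integral, so
\begin{equation}\label{eq:hi}
\Bigl\|\int\psi F_j^{\mathrm{hi}}\Bigr\|_\E\le C\min\{\|\psi\|_1,\|\psi\|_2\}.
\end{equation}

\begin{lemma}\label{lem:probe}
Every probe satisfies $\|Z(\Theta)-X(\Theta)-V(\Theta)\|_\E=O(\lambda^{-\infty})$ and
\begin{equation}\label{eq:lo}
\|V(\Theta)\|_\E\le C\lambda^\alpha\sup_{|\xi|\le\rho}|\widehat{\Theta\one_B}(\xi)| .
\end{equation}
If $\Theta_i$ are probes at points $x_i$ with $\lambda|x_i-x_j|\ge|i-j|$, then for all complex $a_i$,
\begin{equation}\label{eq:gram}
\Bigl\|\sum_i a_iX(\Theta_i)\Bigr\|_\E^2\le C\sum_i|a_i|^2 .
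\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $w_\varphi$ vanishes on lines without a normal vector in $D(e,\rho)$, and $|w_\varphi|\le C_M\lambda^{\alpha+2}\jb{\lambda(s-x\cdot\omega(\theta))}^{-M}$. By \eqref{eq:e}, its $L^2$ norm outside $\Xi$ is $O(\lambda^{-\infty})$. Moreover, $\E\|\Radon f\|_2^2\le C$ and $\|(1-\chi)\varphi\|_1=O(\lambda^{-\infty})$. This proves the first claim.

The variance of $F_j^{\mathrm{lo}}$ is at most $C\lambda^{2\alpha}$, and $\widehat{\Theta\one_{B^c}}=-\widehat{\Theta\one_B}$ on $|\xi|\le\rho$. This gives \eqref{eq:lo}.

As functions of $\lambda y$, the probes $\Theta_i$ and $\Theta_j$ have inner product $O(\jb{i-j}^{-2})$. Hence $\|\sum a_i\Theta_i\|_2^2\le C\sum|a_i|^2$. Now \eqref{eq:gram} follows from \eqref{eq:hi} for the texture, and from \eqref{eq:dual} and $\eps^2\lambda^{2\alpha+3}=1$ for the noise.
\end{proof}

\subsection{Straight edges}

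Let $\Prof$ be the space of functions $p$ on $\R$ with $\hat p\in C_c^\infty(-\rho/2,\rho/2)$. Fix a non-zero $a\in\Prof$. Each $p\in\Prof$ defines a probe
\[
\Theta_p(Y)=e^{ie\cdot Y}a(T)p(U).
\]
Let $b=\one_{(-\infty,0)}$. If $B$ is replaced by the half-plane $\{U<d\}$, the contribution of the texture to $\E X(\Theta_p)\overline{X(\Theta_q)}$ is
\begin{equation}\label{eq:Gamma}
\Gamma_{\Sigma,d}(p,q)=\iint k(U-U')\,\Sigma_{b(U-d),\,b(U'-d)}\,p(U)\overline{q(U')}\,dU\,dU',
\end{equation}
where
\[
k(U)=\frac{e^{ie_UU}}{(2\pi)^2}\int|\hat a(\xi_T-e_T)|^2(\mu^2+|\xi|^2)^{-\alpha-1}e^{i\xi_UU}d\xi .
\]
Here $|\xi_T|\ge2\rho$ on the support of the integrand, so the restriction to high frequencies has no effect. We let $(e,\mu)$ range over the compact set given by $|e|=1$, $|e_T|\ge3\rho$ and $0\le\mu\le1$. The kernel is continuous in $(U,e,\mu)$, and
\begin{equation}\label{eq:k}
\hat k>0,\qquad k(U)\ne0\ \text{ for all }U,\qquad |k(U)|\le Ce^{-\rho|U|}.
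\end{equation}
The first property is immediate. The second holds because $(\mu^2+\xi_T^2+\xi_U^2)^{-\alpha-1}$ is a positive mixture of Gaussians in $\xi_U$. The third follows by moving the contour to $\operatorname{Im}\xi_U=\pm\rho$.

\begin{lemma}\label{lem:unique}
Let $E(U,U')$ and $E'(U')$ be bounded measurable functions. Suppose that $E$ is constant on $\{U,U'>R\}$ and on $\{U,U'<-R\}$ for some $R>0$. Let $\pi,\pi'$ be non-zero real polynomials, and assume $\pi=1$ or $E'=0$. If the measure
\[
\mathcal M=k(U-U')\bigl[E(U,U')+\delta_0(U)E'(U')\bigr]\pi(U)\pi'(U')
\]
annihilates $p(U)\overline{q(U')}$ for all $p,q\in\Prof$, then $E$ and $E'$ vanish almost everywhere. Here $\delta_0$ is the Dirac measure.
\end{lemma}

\begin{proof}
Take $p=q=a(\cdot-s)$, divide by $s^{\deg\pi+\deg\pi'}$ and let $s\to\pm\infty$. Since $\hat k>0$, we have $\iint k(U-U')a(U)\overline{a(U')}>0$. Thus both constant values of $E$ are zero. Outside the two quadrants, $|U|+|U'|\le|U-U'|+2R$. By \eqref{eq:k}, the measure $\mathcal M$ therefore decays exponentially, and its Fourier transform is real-analytic. By assumption, this transform vanishes on an open square. Hence $\mathcal M=0$. Its absolutely continuous and singular parts vanish separately, and $k$ has no zeros.
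\end{proof}

By \eqref{eq:relations}, we can fix an integer $J\ge1$ with $\lambda^\alpha\eta^J\le1/\lambda$. Put
\[
\pi_d(U)=\bigl(U(U-d)/\jb d\bigr)^J .
\]
These polynomials have bounded coefficients, and multiplication by them preserves $\Prof$. The next result shows that a displacement of the edge cannot be compensated by a change of $\Sigma$.

\begin{proposition}\label{prop:flat}
There are a finite set $\Prof_0\subset\Prof$ and $c_0>0$ such that, for all $(e,\mu)$, all $\Sigma,\tilde\Sigma\in\Cov$ and all $d\in\R$,
\begin{align}
\max_{p,q\in\Prof_0}\bigl|(\Gamma_{\Sigma,0}-\Gamma_{\tilde\Sigma,d})(p,\pi_dq)\bigr|&\ge c_0\min\{|d|,1\},\label{eq:flat1}\\
\max_{p,q\in\Prof_0}\bigl|(\Gamma_{\Sigma,0}-\Gamma_{\tilde\Sigma,d})(\pi_dp,\pi_dq)\bigr|&\ge c_0\qquad\text{if }|d|\ge1.\label{eq:flat2}
\end{align}
\end{proposition}

\begin{proof}
Let $(p_j)$ be dense in $\Prof$ for the Schwartz topology. Suppose that one of the inequalities fails for every choice of $\Prof_0$ and $c_0$. Then for each $j$ it fails with $\Prof_0=\{p_1,\dots,p_j\}$ and $c_0=1/j$, at some $(e_j,\mu_j,\Sigma^j,\tilde\Sigma^j,d_j)$ with $d_j\ne0$. Pass to a subsequence converging to $(e,\mu,\Sigma,\tilde\Sigma,d)$, where $d\in[-\infty,\infty]$. The polynomials $\pi_{d_j}$ converge to a non-zero polynomial.

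Assume first that $d\ne0$. By dominated convergence and density, Lemma~\ref{lem:unique} applies with $E'=0$ and
\[
E(U,U')=\Sigma_{b(U),b(U')}-\tilde\Sigma_{b(U-d),b(U'-d)},
\]
where $b(\cdot-d)$ is constant if $d=\pm\infty$. Thus $E=0$. The second term is constant near the origin, so all entries of $\Sigma$ are equal. This contradicts $\tau(\Sigma)>0$.

Assume now that $d=0$, which can occur only for \eqref{eq:flat1}. Put $s_j=|d_j|+|\tilde\Sigma^j-\Sigma^j|$. Along a further subsequence, $d_j/s_j\to\kappa$ and $(\tilde\Sigma^j-\Sigma^j)/s_j\to\dot\Sigma$, where $|\kappa|+|\dot\Sigma|=1$. Write
\[
\Gamma_{\tilde\Sigma^j,d_j}-\Gamma_{\Sigma^j,0}=\Gamma_{\tilde\Sigma^j-\Sigma^j,d_j}+(\Gamma_{\Sigma^j,d_j}-\Gamma_{\Sigma^j,0}),
\]
evaluate at $(p,\pi_{d_j}q)$ and divide by $s_j$. The left-hand side tends to zero for $p,q$ in the dense sequence. Since $(b(\cdot-d_j)-b)/d_j\to\delta_0$, the last bracket produces one term on $U=0$ and one on $U'=0$. The latter vanishes because $\pi_0(0)=0$. Hence Lemma~\ref{lem:unique} applies with $\pi=1$, $\pi'=\pi_0$ and
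\[
E(U,U')=\dot\Sigma_{b(U),b(U')},\qquad E'(U')=\kappa\,(\Sigma_{1,b(U')}-\Sigma_{0,b(U')}).
\]
It gives $\dot\Sigma=0$ and $E'=0$. The two values of $E'$ differ by $\kappa\tau(\Sigma)$, so $\kappa=0$. This is again a contradiction.
\end{proof}

\subsection{Curved edges}\label{subsec:curved}

We distinguish the \emph{smooth regime} $\beta>\alpha+1$ from the \emph{rough regime} $\beta\le\alpha+1$, and put
\begin{equation}\label{eq:Delta}
\Delta=A\delta\ \text{ in the smooth regime},\qquad \Delta=9/\lambda\ \text{ in the rough regime}.
\end{equation}
The constant $A\ge1$ is chosen in Proposition~\ref{prop:test}, and no constant before that point depends on it. For small $\eps$ we have $\lambda^{-3/2}\le\delta\le\Delta\le\ell$. Let $C_0=C_0(\beta,L)$ be a large constant, as required in Lemma~\ref{lem:geometry}.

\begin{definition}[Template]\label{def:template}
A \emph{template} consists of Cartesian coordinates $(t,u)$ and two \emph{halves} $(P,\Sigma_*)$ and $(\tilde P,\tilde\Sigma_*)$, subject to the following conditions.
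\begin{enumerate}
\item The origin lies in $\lambda^{-2}\mathbb Z^2$, within $r_0/2$ of $K_1$. The angle of the frame lies in $\lambda^{-2}\mathbb Z\cap[0,2\pi)$.
\item The matrices lie in a fixed $\lambda^{-1}$-net of $\Cov$ of cardinality $O(\lambda^3)$.
\item $P$ and $\tilde P$ are polynomials of degree at most $m$ with coefficients in $\lambda^{-2}\mathbb Z\cap[-2C_0,2C_0]$.
\item On $[-\ell,\ell]$ we have $|P|\le\ell$, $|P'|\le1$ and $H\coloneqq\max|\tilde P-P|\ge\Delta/3$.
\end{enumerate}
A parameter $(B,\Sigma)$ \emph{fits} the half $(P,\Sigma_*)$ if the following holds, possibly after exchanging $B$ with $B^c$ and, at the same time, the indices $0$ and $1$ of $\Sigma$. We have $|\Sigma-\Sigma_*|\le1/\lambda$, and $B$ coincides almost everywhere on $(-4\ell,4\ell)^2$ with $\{u<h(t)\}$. Here $\|h\|_{C^\beta([-4\ell,4\ell])}\le C_0$, and the Taylor coefficients of $h$ at $0$ up to order $m$ are within $\lambda^{-2}$ of the coefficients of $P$. Fitting the other half is defined in the same way.
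\end{definition}

The exchange does not alter $f$. There are at most $\lambda^{C_1}$ templates, for a constant $C_1$. By Taylor's theorem, fitting implies
\begin{equation}\label{eq:fit}
|h-P|\le C\delta,\qquad|h'-P'|\le C\ell^{\beta-1}\qquad\text{on }[-4\ell,4\ell].
\end{equation}

We now attach probes to a template. By Markov's inequality (A1), $|\tilde P-P|\ge H/2$ on a subinterval of $[-\ell,\ell]$ of length $\ell/(2m^2)$. Choose $N=\lfloor n/(2m^2)\rfloor$ points $t_i$ in it with spacing $1/\lambda$, and put $x_i=(t_i,P(t_i))\in K_2$.

Fix $i$, and write $\sigma=P'(t_i)$ and $\gamma=\jb\sigma\le\sqrt2$. At $x_i$ we use the $T$-axis $(1,\sigma)/\gamma$, the $U$-axis $(-\sigma,1)/\gamma$, and a vector $e$ as in \eqref{eq:e}. Set
\[
v=\frac{\lambda(u-P(t))}\gamma,\qquad \tilde v=\frac{\lambda(u-\tilde P(t))}\gamma,\qquad d=d_i=\frac{\lambda(\tilde P-P)(t_i)}{\gamma}.
\]
Then $|d|\ge\lambda H/(2\sqrt2)\ge\lambda\Delta/9$. We regard $v$ and $\tilde v$ as polynomials in $Y$. The polynomial $v-U$ has only terms of degree at least two, with coefficients $O(1/\lambda)$. By (A1), $\tilde v-v+d$ has no constant term and coefficients $O(|d|/n)$. In the same way, Taylor's theorem and (A1) give
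\begin{equation}\label{eq:v}
|v-U|\le\frac{C|Y|^2}{\lambda},\qquad|\tilde v-(U-d)|\le\frac{C|Y|^2}\lambda+\frac{C|d||Y|}{n}\qquad\text{for }|Y|\le n .
\end{equation}
The coefficients of $\Pi=(v\tilde v/\jb d)^J$ differ from those of $\pi_d(U)$ by $O(1/n)$.

Choose $p,q\in\Prof_0$ attaining the maximum for $(\Sigma_*,\tilde\Sigma_*,d)$, in \eqref{eq:flat1} in the smooth regime and in \eqref{eq:flat2} in the rough regime. Define
\[
\Psi_i=\Pi\,\Theta_q,\qquad
(\Phi_i,p^\sharp)=\begin{cases}(\Theta_p,\ p)&\text{in the smooth regime,}\\ (\Pi\,\Theta_p,\ \pi_dp)&\text{in the rough regime.}\end{cases}
\]
These are probes, and they lie in a fixed bounded subset of the Schwartz space. Let $\nu_i$ be the contribution of the noise to $\E X(\Phi_i)\overline{X(\Psi_i)}$, which depends only on the template. The \emph{predicted covariances} are
\[
\mathsf c_i=\Gamma_{\Sigma_*,0}(p^\sharp,\pi_dq)+\nu_i,\qquad
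\tilde{\mathsf c}_i=\Gamma_{\tilde\Sigma_*,d}(p^\sharp,\pi_dq)+\nu_i .
\]
By Proposition~\ref{prop:flat}, there is $z_i\in\mathbb C$ with $|z_i|=1$ and
\begin{equation}\label{eq:gap}
z_i(\mathsf c_i-\tilde{\mathsf c}_i)\ge c_0\min\{\lambda\Delta/9,1\}.
\end{equation}

The following lemma makes precise that a polynomial edge transfers no low frequencies to the probes.

\begin{lemma}\label{lem:poly}
Fix $c_1\in(0,1/2]$. Let $Q$ be a real polynomial of degree at most $m$ with coefficients $O(1)$ and $|Q'(t_i)-\sigma|\le\lambda^{-c_1}$. For every probe $\Theta$ at $x_i$, the Fourier transform of $\Theta\one_{\{u<Q(t)\}}$ is $O(\lambda^{-\infty})$, uniformly on $|\xi|\le\rho$.
\end{lemma}

\begin{proof}
The spectrum of $\Theta e^{-i\xi\cdot Y}$ has distance at least $\rho$ from the $U$-axis. Hence, for each $M$, this function equals $\partial_T^M\Theta_M$ with $\Theta_M$ bounded in the Schwartz space. Put $z=\lambda(u-Q(t))$. Then
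\[
\partial_Tz=(\sigma-Q'(t))/\gamma,\qquad\partial_T^jz=-\lambda^{1-j}\gamma^{-j}Q^{(j)}(t)\quad\text{for }j\ge2 .
\]
So for $j\ge1$, $\partial_T^jz$ depends only on $t$ and is bounded by $C\lambda^{-c_1j}\jb Y^m$. By the chain rule, $\partial_T^M\one_{\{z<0\}}$ is a linear combination of the distributions
\[
(\partial_T^{j_1}z)\cdots(\partial_T^{j_l}z)\,(\lambda^{-1}\partial_u)^l\one_{\{z<0\}},\qquad j_1+\dots+j_l=M .
\]
The operator $\lambda^{-1}\partial_u$ is a unit directional derivative in $Y$ and commutes with functions of $t$. Moving it onto $\Theta_M$ gives $\int\one_{\{z<0\}}\partial_T^M\Theta_M=O(\lambda^{-c_1M})$.
\end{proof}

\begin{proposition}\label{prop:curved}
If $(B,\Sigma)$ fits the first half of a template, then $\E X(\Phi_i)\overline{X(\Psi_i)}=\mathsf c_i+O(\eta)$. If it fits the second half, the same holds with $\tilde{\mathsf c}_i$. In both cases,
\begin{equation}\label{eq:Vsmall}
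\|V(\Psi_i)\|_\E\le C/\lambda,\qquad\|V(\Phi_i)\|_\E\le C\lambda^{-c}.
\end{equation}
\end{proposition}

\begin{proof}
We treat the second half. For the first, repeat the argument with $P$, $v$ and the half-plane $\{U<0\}$ in place of $\tilde P$, $\tilde v$ and $\{U<d\}$; only Case 2 below then occurs.

Let $R=n^{1/4}$. The disc $|Y|\le R$ lies in the square $(-4\ell,4\ell)^2$, and the probes have $L^1$ norm $O(\lambda^{-\infty})$ outside this disc. By \eqref{eq:fit}, the sets $B$ and $\{\tilde v<0\}$ differ on the disc only where $|\tilde v|\le C\eta$.

\emph{Case 1: $|d|>2R$.} By \eqref{eq:v}, $B$ agrees on the disc with $\{U<d\}$, and this set either contains the disc or misses it. Since the Fourier transform of a probe vanishes on $|\xi|\le\rho$, \eqref{eq:lo} shows that both norms in \eqref{eq:Vsmall} are $O(\lambda^{-\infty})$.

\emph{Case 2: $|d|\le2R$.} The errors in \eqref{eq:v} are at most $Cn^{-1/2}\le C\eta$ on the disc. So $B$ and $\{U<d\}$ differ there only in the strip $|U-d|\le C\eta$. Moreover, $|\tilde P'(t_i)-\sigma|\le C|d|/n\le Cn^{-3/4}$. By \eqref{eq:fit}, Lemma~\ref{lem:poly} applies both to $\tilde P$ and to the Taylor polynomial $Q$ of $h$ at $t_i$.

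For a probe containing the factor $\Pi$, replace $B$ in \eqref{eq:lo} by $\{u<\tilde P(t)\}$. On the part of the disc where these sets differ, $|\Pi|\le C\eta^J\jb Y^{mJ}$. The resulting bound is $C\lambda^\alpha\eta^J+O(\lambda^{-\infty})\le C/\lambda$.

For $\Phi_i$ in the smooth regime, replace $B$ by $\{u<Q(t)\}$. In the rescaled variables, the region between the two graphs has thickness at most $C\lambda^{1-\beta}|\lambda(t-t_i)|^\beta$. The resulting bound is $C\lambda^{\alpha+1-\beta}$. This proves \eqref{eq:Vsmall}.

In both cases, $\|\Psi_i\one_B-\Theta_{\pi_dq}\one_{\{U<d\}}\|_1\le C\eta$, since $1/n\le\eta$. The same estimate holds for the complementary sets, and for $\Phi_i$ and $\Theta_{p^\sharp}$. The formula for the covariance now follows from \eqref{eq:hi}, \eqref{eq:Gamma}, the Cauchy--Schwarz inequality and $|\Sigma-\tilde\Sigma_*|\le1/\lambda\le\eta$.
\end{proof}

\section{The wavefront set extraction algorithm}\label{sec:algorithm}

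\subsection{Testing between two arcs}

To each template we associate the statistic
\begin{equation}\label{eq:stat}
\mathsf Q=\frac1N\operatorname{Re}\sum_{i=1}^Nz_i\Bigl(Z(\Phi_i)\overline{Z(\Psi_i)}-\frac{\mathsf c_i+\tilde{\mathsf c}_i}2\Bigr).
\end{equation}
We \emph{reject} the second half if $\mathsf Q>0$, and the first half otherwise.

\begin{proposition}\label{prop:test}
For each $\vartheta>0$, the constant $A$ can be chosen such that the following holds for small $\eps$. If the true parameter fits a half of a template, then this half is rejected with probability at most $\lambda^{-\vartheta}$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $\vartheta$, but not on $A$. By Lemma~\ref{lem:probe}, \eqref{eq:Vsmall} and Gaussian tail bounds, the following hold for all $i$, outside an event of probability $\lambda^{-\vartheta}/3$:
\begin{gather*}
|X(\Phi_i)|+|X(\Psi_i)|\le C\sqrt{\log\lambda},\qquad|V(\Phi_i)|\le1,\\
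|Z(\Phi_i)-X(\Phi_i)-V(\Phi_i)|+|Z(\Psi_i)-X(\Psi_i)|\le C\lambda^{-1}\sqrt{\log\lambda}.
\end{gather*}
Since $\lambda^{-1}\log\lambda\le\eta$, we then have
\[
\frac1N\sum_iz_iZ(\Phi_i)\overline{Z(\Psi_i)}
=\frac1N\sum_iz_iX(\Phi_i)\overline{X(\Psi_i)}+\frac1N\sum_iz_iV(\Phi_i)\overline{X(\Psi_i)}+O(\eta).
\]
By \eqref{eq:gram}, the real and imaginary parts of the $X(\Phi_i)$ and $X(\Psi_i)$ form a Gaussian vector in $\R^{4N}$ whose covariance has bounded operator norm. By (A2), outside an event of probability $\lambda^{-\vartheta}/3$, the real part of the first average on the right differs from its mean by at most
\[
C\Bigl(\sqrt{\frac{\log\lambda}N}+\frac{\log\lambda}N\Bigr)\le C\eta .
\]
Next, condition on the $V(\Phi_i)$. If they are bounded by one, the second average is a centred Gaussian variable of variance at most $C/N$, again by \eqref{eq:gram}. So it is $O(\eta)$ outside a further event of probability $\lambda^{-\vartheta}/3$.

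If the first half fits, Proposition~\ref{prop:curved} and \eqref{eq:gap} now give
\[
\mathsf Q\ge\tfrac12c_0\min\{\lambda\Delta/9,1\}-C\eta .
\]
If the second half fits, the same bound holds for $-\mathsf Q$. In the rough regime, the minimum equals one and $\eta\to0$. In the smooth regime, it equals $A\eta/9$ for small $\eps$, and we choose $A>18C/c_0$.
\end{proof}

The templates are rich enough to distinguish any two domains with distant boundaries.

\begin{lemma}\label{lem:geometry}
Let $(B,\Sigma),(\tilde B,\tilde\Sigma)\in\Dom\times\Cov$. Suppose that some $x\in\partial B\cap K_1$ satisfies $\dist(x,\partial\tilde B)\ge\Delta$. Then there is a template such that $(B,\Sigma)$ fits its first half and $(\tilde B,\tilde\Sigma)$ fits its second half.
\end{lemma}

\begin{proof}
Choose a frame as in Definition~\ref{def:template} within $O(\lambda^{-2})$ of the boundary chart of $B$ at $x$. In this frame, $B$ is locally $\{u<h(t)\}$, where $h(0)=O(\lambda^{-2})$ and $h'=o(1)$ on $[-4\ell,4\ell]$. Let $\tilde x$ be a point of $\partial\tilde B$ nearest to $x$. There are three cases.

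(a) If $|x-\tilde x|>10\ell$, the square $(-4\ell,4\ell)^2$ lies in $\tilde B$ or in its complement. We put $\tilde h=5\ell$.

(b) Suppose that $|x-\tilde x|\le10\ell$ and that the tangent lines at $x$ and $\tilde x$ form an angle of at most $\pi/4$. By the implicit function theorem, $\partial\tilde B$ is a graph $u=\tilde h(t)$ in a neighbourhood of $x$ of fixed size. Either $\tilde B$ or its complement lies below this graph.

In both cases, the $C^\beta$ norms of $h$ and $\tilde h$ are bounded by a constant $C_0(\beta,L)$, and $|\tilde h(0)-h(0)|\ge\Delta-O(\lambda^{-2})$. Round the Taylor polynomials of $h$ and $\tilde h$ at $0$ to the grid. Round $\Sigma$ and $\tilde\Sigma$ to the net, after exchanging the indices of $\tilde\Sigma$ if necessary. This gives the required template.

(c) Suppose that $|x-\tilde x|\le10\ell$ and that the angle exceeds $\pi/4$. In $D(x,200\ell)$, each boundary lies within $o(\ell)$ of its tangent line. A point $x'\in\partial B$ with $|x'-x|=100\ell$ has distance at least $(100/\sqrt2-10-o(1))\ell$ from the tangent line at $\tilde x$. Hence $\dist(x',\partial\tilde B)>10\ell$, and we apply (a) at $x'$.
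\end{proof}

\subsection{The estimator and its error}

\begin{algorithm}[H]
\KwIn{Data $g$ on $\Xi$.}
\KwOut{A domain $\hat B\in\Dom$ and its edge wavefront set.}
\For{every template}{compute \eqref{eq:stat} and reject one of the two halves\;}
Choose $(\hat B,\hat\Sigma)\in\Dom\times\Cov$ that fits no rejected half, or any parameter if there is none\;
\caption{Wavefront set extraction from incomplete data}
\label{alg:main}
\end{algorithm}

\medskip
We fix one choice for each of the finitely many patterns of rejections, so the estimator is measurable.

\begin{theorem}\label{thm:upper}
Let $\alpha>0$ and $\beta>1$, let $\Xi$ be an open set of lines, and let $K$ satisfy \eqref{eq:cover}. Put
\[
r_\eps=\begin{cases}\bigl(\eps^{6/(2\alpha+3)}\log(1/\eps)\bigr)^{\beta/(2\beta+1)}&\text{if }\beta>\alpha+1,\\[2pt] \eps^{2/(2\alpha+3)}&\text{if }\beta\le\alpha+1.\end{cases}
\]
For every $M>0$ there are $A$ and $C$ such that, for all small $\eps$ and all $(B,\Sigma)\in\Dom\times\Cov$, the output of Algorithm~\ref{alg:main} satisfies
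\[
d_K(\partial\hat B,\partial B)\le Cr_\eps,\qquad
d_K\bigl(\EWF(\hat B),\EWF(B)\bigr)\le Cr_\eps^{1-1/\beta}
\]
with probability at least $1-\eps^M$. For $M\ge1$, the same bounds hold in expectation.
\end{theorem}

\begin{proof}
Note that $\Delta\asymp r_\eps$. Choose $\vartheta$ in Proposition~\ref{prop:test} such that $\lambda^{C_1-\vartheta}\le\eps^M$. With probability at least $1-\eps^M$, the true parameter fits no rejected half. On this event, neither does $(\hat B,\hat\Sigma)$. Every template has a rejected half, so the two parameters cannot fit opposite halves of one template. Applying Lemma~\ref{lem:geometry} in both directions gives $d_{K_1}(\partial\hat B,\partial B)\le\Delta$.

Now let $x\in\partial B\cap K$, and take $\tilde B=\hat B$ in the proof of Lemma~\ref{lem:geometry}. Cases (a) and (c) would give a point of $\partial B\cap K_1$ at distance more than $10\ell$ from $\partial\hat B$, which is impossible. Hence, in the chart at $x$, both boundaries are graphs over an interval of fixed length, of functions $h$ and $\hat h$ with bounded $C^\beta$ norm. The distance bound gives $|h-\hat h|\le C\Delta$ on a smaller fixed interval. On $|t|\le\Delta^{1/\beta}$, the Taylor polynomial of $h-\hat h$ is therefore $O(\Delta)$. By (A1), $|h'(0)-\hat h'(0)|\le C\Delta^{1-1/\beta}$. The same argument applies to points of $\partial\hat B\cap K$, and the second bound follows.

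Finally, both losses are bounded and $\eps\le r_\eps$, which gives the bounds in expectation.
\end{proof}

\begin{corollary}\label{cor:means}
Suppose that $\Sigma-I/L$ is positive semidefinite. Theorem~\ref{thm:upper} remains valid if $G_j$ is replaced by $f_j+G_j$, where $f_0,f_1$ are unknown deterministic functions with $\|f_j\|_{H^{\alpha+1}}\le L$.
\end{corollary}

\begin{proof}
The pair $(f_0,f_1)$ has bounded Cameron--Martin norm. By (A3), an event of probability $\eps^{2M+2}$ has probability at most $C\eps^{M+1}$ after the shift. Apply the theorem with $2M+2$ in place of $M$.
\end{proof}

\section{Limits of extraction and reconstruction}\label{sec:lower}

In this section we assume that invisible directions are present:
\begin{equation}\label{eq:invisible}
\text{some line outside the closure of $\Xi$ meets the interior of $K$.}
\end{equation}
Choose coordinates in which this line is $\{x_2=0\}$ and the origin is an interior point of $K$. There are $r>0$ and $a_0\ge1$ such that $D(0,4r)\subset K$ and every line of $\Xi$ that meets $D(0,3r)$ has its normal in the cone $\Cone=\{|\xi_2|\le a_0|\xi_1|\}$. Put
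\[
|v|_\Cone^2=\frac1{2\pi}\int_\Cone\frac{|\hat v(\xi)|^2}{|\xi|}d\xi,\qquad
\|v\|_{\mathcal H}^2=\frac1{(2\pi)^2}\int\jb\xi^{2\alpha+2}|\hat v(\xi)|^2d\xi .
\]
We have $|v|_\Cone\le C(\|v\|_1+\|v\|_2)$, and the Fourier slice theorem gives
\begin{equation}\label{eq:cone}
\|\Radon v\|_{L^2(\Xi)}\le|v|_\Cone\qquad\text{if }\supp v\subset D(0,3r).
\end{equation}

Fix a real $\chi_0\in C_c^\infty$ that is supported in $D(0,3r)$ and equals one on $D(0,2r)$. Fix also a smooth convex domain $B_0\subset D(0,4r)\cap\{x_2<0\}$ whose boundary contains $[-2r,2r]\times\{0\}$. We assume that $L$ is so large that $\Dom$ contains all sufficiently small $C^\beta$ perturbations of $B_0$ supported over $|x_1|\le r/2$.

If $\Sigma$ is positive definite, it remains positive semidefinite when a small constant $\gamma_0^2>0$ is subtracted from each entry. We may then write
\begin{equation}\label{eq:common}
G_j=\gamma_0G+G_j^\circ,
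\end{equation}
where $G$ has spectral density $\jb\xi^{-2\alpha-2}$ and is independent of $G^\circ=(G_0^\circ,G_1^\circ)$. The Cameron--Martin norm of $G$ is $\|\cdot\|_{\mathcal H}$. In the next two theorems we reveal $G^\circ$ to the estimator, which can only help it.

\subsection{Optimality of the rate}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:invisible}, let $\beta\ge\alpha+1$, and let $\Sigma$ be positive definite and known. There is $c>0$ such that, for all small $\eps$,
\[
\inf_{\hat E}\sup_{B\in\Dom}\Prob\bigl(d_K(\hat E,\partial B)\ge c\ell^\beta\bigr)\ge\frac12,\qquad
\inf_{\hat E}\sup_{B\in\Dom}\Prob\bigl(d_K(\hat E,\EWF(B))\ge c\ell^{\beta-1}\bigr)\ge\frac12 ,
\]
where the infima are over all estimators with values in closed sets. In particular, both rates of Theorem~\ref{thm:upper} are optimal for $\beta>\alpha+1$.
\end{theorem}

\begin{proof}
\emph{Step 1: the alternatives.} Fix $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1=\zeta(0)$, and let $\delta_*=c_*\delta$ for a small constant $c_*$. Put $c_2=\frac12\min\{\beta-1,1\}$. Choose $N_*\asymp\ell^{-c_2}$ points $t_j\in[-r/4,r/4]$ with spacing $\ell^{c_2}$, and set
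\[
E_j=\{0\le x_2<\delta_*\zeta((x_1-t_j)/\ell)\},\qquad B_j=B_0\cup E_j\in\Dom .
\]
For $i\ne j$, the top of the $j$th bump has distance $\delta_*$ from $\partial B_i$. Its steepest point, together with the normal there, has distance at least $cc_*\ell^{\beta-1}$ from $\EWF(B_i)$, because $\partial B_i$ is horizontal within distance $\ell^{c_2}/2$ of that point. These points lie well inside $K$. Hence an estimate whose error is less than half the respective distance identifies $j$.

Let $\Prob_j$ be the law of $(G^\circ,g)$ for the domain $B_j$. Since $\log N_*\ge c\log\lambda$, Fano's inequality (A4) reduces the theorem to the bound
\begin{equation}\label{eq:KL}
\KL(\Prob_j\,\|\,\Prob_0)\le Cc_*^2\log\lambda+o(1),
\end{equation}
with $C$ independent of $c_*$.

\emph{Step 2: hiding a bump in the texture.} Passing from $B_0$ to $B_j$ adds $u=(G_1^\circ-G_0^\circ)\one_{E_j}$ to the image. Condition on $G^\circ$, and let $v\in C_c^\infty$ be real and supported in $D(0,3r)$. The same change of the data results from shifting $G$ by $v/\gamma_0$ and $W$ by $\Radon(u-v)/\eps$. By (A3) and \eqref{eq:cone}, the conditional divergence is at most
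\begin{equation}\label{eq:cost}
\tfrac12\bigl(\gamma_0^{-2}\|v\|_{\mathcal H}^2+\eps^{-2}|u-v|_\Cone^2\bigr).
\end{equation}
Let $\phi\in C_c^\infty(-2,2)$ be even, with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$. We take $v=\chi_0\,(\psi*u)$, where
\[
\hat\psi(\xi)=\phi\Bigl(\frac{\xi_2}{a_0(\xi_1^2+\ell^{-2})^{1/2}}\Bigr)\phi\Bigl(\frac{|\xi|}\lambda\Bigr).
\]
The derivatives of $\hat\psi$ of order $M$ are $O(\ell^M)$. Hence $\psi$ is $O(\lambda^{-\infty})$ on $|x|\ge r$ in every Schwartz seminorm. Since $\supp u\subset D(0,r)$, the function $v-\psi*u$ has size $O(\lambda^{-\infty})\|u\|_1$ in both norms of \eqref{eq:cost}.

The multiplier $\hat\psi$ equals one on $\Cone\cap\{|\xi|\le\lambda\}$. It is supported in $\Cone^+\cap\{|\xi|\le2\lambda\}$, where $\Cone^+=\{|\xi_2|\le2a_0(\xi_1^2+\ell^{-2})^{1/2}\}$. As $\eps^{-2}=\lambda^{2\alpha+3}$, we obtain
\begin{equation}\label{eq:KL2}
\KL(\Prob_j\,\|\,\Prob_0)\le C\int_{\Cone^+}\E|\hat u(\xi)|^2\min\Bigl\{\jb\xi^{2\alpha+2},\frac{\lambda^{2\alpha+3}}{|\xi|}\Bigr\}d\xi+o(1).
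\end{equation}

\emph{Step 3: the spectrum of a textured bump.} We claim that, for $\xi\in\Cone^+$ and every $M$,
\begin{equation}\label{eq:spectrum}
\E|\hat u(\xi)|^2=\frac{\tau(\Sigma)}{(2\pi)^2}\int\jb{\xi'}^{-2\alpha-2}|\hat\one_{E_j}(\xi-\xi')|^2d\xi'
\le C_M\delta_*^2\bigl(\ell^2\jb{\ell\xi}^{-M}+\ell\jb\xi^{-2\alpha-1}\bigr).
\end{equation}
If $|\xi|\le4a_0/\ell$, this follows from $|\hat\one_{E_j}|\le2\delta_*\ell$. Otherwise, $|\xi_1|\ge2c_3|\xi|$ for a constant $c_3>0$, and we split the integral at $|\xi'|=c_3|\xi|$. For $y=\xi-\xi'$,
\[
|\hat\one_{E_j}(y)|=\delta_*\ell\,\Bigl|\int_0^1\!\!\int\zeta(t)\,e^{-i(\ell y_1t+s\delta_*y_2\zeta(t))}dt\,ds\Bigr| .
\]
If $|\xi'|\le c_3|\xi|$, then $|y_1|\ge c_3|\xi|$ and $|y_2|\le2|\xi|$. Since $\delta_*/\ell\to0$, the phase is non-stationary, and integration by parts gives the first term in \eqref{eq:spectrum}. If $|\xi'|>c_3|\xi|$, then $\jb{\xi'}^{-2\alpha-2}\le C(|\xi|+|\xi_2'|)^{-2\alpha-2}$. By Plancherel's theorem, $\int|\hat\one_{E_j}(y)|^2dy_1\le C\delta_*^2\ell$ for each $y_2$. Integrating first in $\xi_1'$ and then in $\xi_2'$ gives the second term.

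Inserting \eqref{eq:spectrum} into \eqref{eq:KL2}, and using $\alpha>0$ for convergence at infinity, we get
\[
\KL(\Prob_j\,\|\,\Prob_0)\le C\delta_*^2(\ell^{-2\alpha-2}+\ell\lambda^3)+o(1)
=Cc_*^2(\ell^{2(\beta-\alpha-1)}+\log\lambda)+o(1).
\]
Since $\beta\ge\alpha+1$, this is \eqref{eq:KL}.
\end{proof}

\begin{remark}
The lower bound is not caused by a lack of contrast. Adding a constant to $G_1$ adds a multiple of $\one_{E_j}$ to $u$, and $|\hat\one_{E_j}|^2$ is bounded on $\Cone^+$ by the first term in \eqref{eq:spectrum}.
\end{remark}

\subsection{Reconstruction of the image}

\begin{theorem}\label{thm:image}
Assume \eqref{eq:invisible}, and let $\Sigma$ be positive definite. Even if $B$ and $\Sigma$ are known, every estimator $\tilde f$ satisfies
\[
\E\|\tilde f-f\|_{L^2(K)}^2\ge c\,\bigl(\log(1/\eps)\bigr)^{-2\alpha},
\]
where $c>0$ does not depend on $B$.
\end{theorem}

\begin{proof}
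Choose a real function $\psi$ with $\psi(0)=1$ and $\hat\psi\in C_c^\infty(\R^2\setminus\Cone)$. For $x\in D(0,r)$ and $\kappa\ge1$, put
\[
v_0(y)=e^{-\kappa|y-x|^2}\psi(\kappa(y-x)),\qquad v=\chi_0v_0 .
\]
Then $v(x)=1$, and $\|v\|_{\mathcal H}\le C\kappa^\alpha$ by scaling. Up to a phase and a power of $\kappa$, $\hat v_0$ is the convolution of $\hat\psi(\cdot/\kappa)$ with $e^{-|\xi|^2/(4\kappa)}$. A point $\xi\in\Cone$ has distance at least $c(\kappa+|\xi|)$ from $\kappa\supp\hat\psi$. Also, $v-v_0$ is $O(e^{-c\kappa})$ in $L^1\cap L^2$. Hence $|v|_\Cone\le Ce^{-c\kappa}\le\eps$ if $\kappa$ is a large multiple of $\log(1/\eps)$.

Let $G(v)$ be the Gaussian linear functional of $G$ with $\E\,G(v)G(y)=v(y)$. Its variance is $\|v\|_{\mathcal H}^2$. The centred Gaussian variable
\[
Z_0=G(v)-\gamma_0\eps^{-1}W(\Radon v|_\Xi)
\]
is uncorrelated with $(G^\circ,g)$ by \eqref{eq:data} and \eqref{eq:common}, and hence independent of it. Moreover, $\E Z_0f(x)=\gamma_0$ and $\E Z_0^2\le C\kappa^{2\alpha}$. The Cauchy--Schwarz inequality gives $\E|\tilde f(x)-f(x)|^2\ge c\kappa^{-2\alpha}$. Integrating over $D(0,r)$ completes the proof.
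\end{proof}

\subsection{Edges in the worst case}

\begin{theorem}\label{thm:worst}
Assume \eqref{eq:invisible}, and let $M\in\mathbb N$. Consider the deterministic images $f=f_0+\one_B$, where $B\in\Dom$, $\supp f_0\subset K$ and $\|f_0\|_{C^M}\le1$. There is $c>0$ such that, for all small $\eps$,
\[
\inf_{\hat E}\sup_f\Prob\Bigl(d_K(\hat E,\partial B)\ge c\bigl(\log(1/\eps)\bigr)^{-2M-6}\Bigr)\ge\frac13 .
\]
\end{theorem}

\begin{proof}
Take $\zeta$ and $\phi$ as in the proof of Theorem~\ref{thm:lower}, but of Gevrey class $2$ and with $\supp\zeta\subset[-r/2,r/2]$. For large $\kappa$, let $h_0=\kappa^{-M-3}$, $E=\{0\le x_2<h_0\zeta(x_1)\}$ and $u=\one_E$. For $\xi\in\Cone\setminus\{0\}$,
\[
\hat u(\xi)=h_0\int_0^1\!\!\int\zeta(t)\,e^{-i\xi_1(t+\sigma\zeta(t))}dt\,ds,\qquad\sigma=sh_0\xi_2/\xi_1,\quad|\sigma|\le a_0h_0 .
\]
Substituting $t+\sigma\zeta(t)$ as the new variable and using (A5) gives $|\hat u(\xi)|\le Ce^{-c|\xi|^{1/2}}$ on $\Cone$.

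Let $\hat\psi(\xi)=\phi(\xi_1/\kappa)\phi(\xi_2/\kappa)$ and $v=\chi_0\,(\psi*u)$. Then $\|v\|_{C^M}\le C\kappa^{M+2}h_0\le1$. By (A5), $v-\psi*u$ is $O(e^{-c\sqrt\kappa})$ in $L^1\cap L^2$. Hence $|u-v|_\Cone\le Ce^{-c\sqrt\kappa}\le\eps^2$ if $\kappa$ is a large multiple of $(\log(1/\eps))^2$.

By (A3) and \eqref{eq:cone}, the laws of the data for the images $\one_{B_0\cup E}$ and $v+\one_{B_0}$ have divergence at most $\eps^2/2$. Their total variation distance therefore tends to zero. No estimate has error less than $h_0/2$ for both boundaries, and the claim follows.
\end{proof}

\section{Interpretation}\label{sec:interpretation}

The results can be read in the learning framework of \cite{AKOP}. Fix a positive definite $\Sigma$, draw $B$ from any distribution on $\Dom$, and draw the textures independently. For limited-angle data, the smallest achievable risk of wavefront set extraction is then polynomial in $\eps$, while that of reconstruction is at best logarithmic. The first bound holds for each $B$ separately, with an estimator that does not know the distribution of shapes. The invisible edges are therefore measured, and not inferred from a preference for certain shapes.

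Theorem~\ref{thm:worst} and Corollary~\ref{cor:means} also show that the classical instability of edges is fragile, in the sense of smoothed analysis \cite{ST}. Take the class of Theorem~\ref{thm:worst} with $M\ge\alpha+1$, and add independent textures of any fixed positive amplitude to the two sides of the edge. The optimal error drops from logarithmic to polynomial.

Several questions remain. For $\beta\le\alpha+1$, we obtain a polynomial rate but do not determine the optimal one. The constant in Proposition~\ref{prop:flat} comes from compactness, so its dependence on the angular range is not explicit. Algorithm~\ref{alg:main} uses polynomially many statistics, but we do not claim that its last step is efficient. Finally, our theorems concern the information in the data for Gaussian textures. They do not cover the piecewise polynomial training set of \cite{AKOP}, and they do not show that a particular trained network uses this information.

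\appendix
\section{Results from approximation and probability theory}\label{app:tools}

\begin{itemize}
\item[(A1)] \emph{Markov's inequality.} A polynomial $Q$ of degree at most $m$ satisfies $\max_{[-s,s]}|Q'|\le m^2s^{-1}\max_{[-s,s]}|Q|$.

\item[(A2)] \emph{Hanson--Wright inequality} \cite{RV}. Let $X$ be a centred Gaussian vector in $\R^N$ whose covariance has operator norm at most $s$, and let $Q$ be a matrix of operator norm at most one. For $t>0$, we have $|X^\top QX-\E X^\top QX|\le Cs(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$.

\item[(A3)] \emph{Cameron--Martin theorem} \cite{Bogachev}. Let $\Prob_v$ be the translate of a Gaussian measure $\Prob$ by a vector of Cameron--Martin norm $s$. Then $\KL(\Prob_v\|\Prob)=s^2/2$ and $\int(d\Prob_v/d\Prob)^2d\Prob=e^{s^2}$. In particular, $\Prob_v(E)\le e^{s^2/2}\Prob(E)^{1/2}$ for every event $E$. The divergence does not increase under measurable maps.

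\item[(A4)] \emph{Fano's inequality} \cite{Tsybakov}. Let $\Prob_0,\dots,\Prob_N$ be probability measures. Every rule that identifies $j\in\{1,\dots,N\}$ from a sample of $\Prob_j$ has average error probability at least $1-(\max_j\KL(\Prob_j\|\Prob_0)+\log2)/\log N$.

\item[(A5)] \emph{Gevrey functions} \cite{Rodino,Komatsu}. The Gevrey class $2$ is defined by bounds $C^{j+1}(j!)^2$ on the derivatives of order $j$. It contains cut-off functions and is closed under products, composition and inversion of diffeomorphisms. The Fourier transform of a compactly supported member is $O(e^{-c|\xi|^{1/2}})$, with constants depending only on the support and the Gevrey bounds. Applying the inversion statement to $(t,\sigma)\mapsto(t+\sigma\zeta(t),\sigma)$ gives bounds that are uniform for small $\sigma$.
\end{itemize}

\end{document}
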